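# Beyond Stationary Rates: Finite-Window Approximation of Activations with Finite-State Markov Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia and Xiao (2026) fit Markov neurons with affine input-dependent rates through their stationary spike flux, obtaining error $O(n^{-1/2})$ with $n$ states for monotone Lipschitz activations. We show that the expected spike count in a prescribed window is polynomially more expressive, once a constant offset is added to the target. Up to logarithms, nonnegative Lipschitz activations admit error $n^{-3/4}$ with an offset of twice the Lipschitz constant, and $n^{-5/6}$ with an offset of order $\sqrt n$. Activations with a Lipschitz derivative admit error $n^{-5/3}$ with a vanishing offset. For ReLU, clipped ReLU, and every other nonnegative piecewise smooth activation with an interior kink, we determine the optimal error at any fixed positive offset: it is $\Theta(1/(n^{3/2}\log n))$. Every stationary flux has error $\Omega(1/(n\log n))$ on these targets. Without an offset, ReLU forces error $\Omega(1/n)$ even in a finite window. The results concern expected counts under constant input, with no limit on the size of the rates.

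## 1 Introduction

In rate-coded ANN-to-SNN conversion, each activation is replaced by the spike count of a neuron over an inference window. Jia and Xiao (2026) use finite-state continuous-time Markov chains (CTMCs) for this purpose. They match the stationary flux to the activation, treat the finite window as a source of error, and leave tight state and finite-time complexity open. Since the window is known when the neuron is designed, one can also fit the expected count directly. How many states does that save?

We find a polynomial saving. A long cycle of states retains its phase for many turns, so a small input-dependent change in each turn accumulates. A second cycle converts the accumulated delay into a sharply tuned spike count. This signal vanishes in the stationary limit, but within the window it provides a building block for approximation.

We make three contributions:

1. With a constant offset in the target, we improve the error exponent for Lipschitz activations from $1/2$ to $3/4$, or to $5/6$ if the offset may grow with $n$.
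2. For piecewise smooth activations with an interior kink and a fixed positive offset, we prove upper and lower bounds that agree up to a constant. The lower bound allows every transition graph and arbitrarily large rates.
3. We show that the gain for ReLU requires both the finite window and the offset.

## 2 Related Work

**Approximation with positive coefficients.** The construction of Jia and Xiao uses Bernstein polynomials. Lorentz (1963) and Holtz et al. (2011) study approximation by polynomials with positive Bernstein coefficients. Borwein (1980) studies rational functions with positive coefficients, using multipliers of the kind in Appendix C. Finite-state simulation of rational probabilities is due to Mossel and Peres (2005), and our switches follow the chains of Morina et al. (2022). Clustering poles near a kink goes back to Newman (1964), and thinning the cluster at fine scales is explained by Trefethen et al. (2021). Our contribution is to imitate these poles with few states.

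**Finite memory and sensitivity.** Hellman and Cover (1970) and Leighton and Rivest (1986) give stationary limits for finite-memory inference. Cover et al. (1976) consider testing from a finite sample; see Berg et al. (2024) for a survey. Aaronson and Drucker (2011) accumulate a coin's bias in the rotation angle of a quantum automaton, an idea related to our delay. Stationary relative sensitivity is $O(n)$ (O'Cinneide, 1993; Owen and Horowitz, 2023). The transient bounds of Xue and Ye (2008) involve a matrix-dependent condition number. Our lower bound needs a rate-independent estimate at complex inputs. We derive it using the polygon method of Dmitriev and Dynkin (1946) and an integration by parts as in LeVeque and Trefethen (1984).

## 3 Finite-Window Markov Conversion

### 3.1 Window counts as effective activations

Normalize the input to $u\in[0,1]$. An $n$-state neuron has transition rates $q_{ij}(u)$ and spike intensities $f_i(u)$, all affine and nonnegative on $[0,1]$. Its initial distribution $p$ is independent of $u$. With generator $Q(u)$, its expected decoded rate, or *response*, is
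$$
F(u)=\frac1T\int_0^T p\,e^{tQ(u)}f(u)\,dt. \tag{1}
$$
Rescaling $Q$ lets us take $T=1$. We write
$$
E_n(\phi)=\inf_F\ \sup_{u\in[0,1]}|F(u)-\phi(u)|,
$$
with the infimum over neurons having at most $n$ states. Define $E_n^{\rm st}$ in the same way, using stationary fluxes of chains with a unique stationary distribution.

This model includes spikes on marked transitions: take $f_i$ to be the total marked rate out of $i$. Conversely, attach to each state $i$ a refractory state, entered with a spike at rate $f_i(u)$ and left at a rate tending to infinity. Thus all our bounds also hold in the convention of Jia and Xiao, up to a factor of two in $n$.

### 3.2 Offsets and decoding

We approximate $\phi+\beta$, where the *offset* $\beta\ge0$ is independent of the input. The next layer removes it exactly by subtracting $\beta W\mathbf 1$ from its bias, where $W$ is its weight matrix. An offset costs spikes but no states.

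If the neuron is reset to $p$ after each window, (1) is its long-run firing rate. Hence $E_n$, like $E_n^{\rm st}$, measures the error left after sampling noise has been averaged out.

## 4 Results

### 4.1 A finite window improves the rate for Lipschitz activations

**Theorem 1 (General activations).** *There is an absolute constant $C$ such that the following hold for $n\ge2$ and $\phi:[0,1]\to[0,\infty)$.*

*(a) If $\phi$ is $L$-Lipschitz, then*
$$E_n(\phi+2L)\le CL\,n^{-3/4}\log^{1/4}n.$$

*(b) If $\alpha\in\{1,2\}$ and $\phi^{(\alpha-1)}$ is $L$-Lipschitz, then*
$$E_n(\phi+\beta)\le CL\big(n^{-5/6}\log^{3/2}n\big)^{\alpha}\qquad\text{for all }\ \beta\ge \frac{CL\,n^{1-\alpha/2}}{\log n}.$$

Both constructions first locate the input to accuracy about $n^{-1/2}$. They then use the phase of a cycle to resolve it further. The proofs are in Appendices A–C.

### 4.2 At a kink, the optimal order can be determined exactly

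Call $\phi$ *kinked* if it is continuous, has a Lipschitz derivative on each interval of a finite partition of $[0,1]$, and has unequal one-sided derivatives at some interior point. ReLU and clipped ReLU are kinked whenever the operating range has a breakpoint in its interior.

**Theorem 2 (Optimal error).** *Let $\phi\ge0$ be kinked and fix $\beta>0$. There are constants $c,C>0$, depending on $\phi$ and $\beta$, such that for all large $n$,*
$$
\frac{c}{n^{3/2}\log n}\le E_n(\phi+\beta)\le\frac{C}{n^{3/2}\log n}.
$$
*For each fixed $k$, the lower bound holds uniformly over $0\le\beta\le n^k$, with $c=c(\phi,k)$.*

Thus $\Theta\big((\varepsilon\log(1/\varepsilon))^{-2/3}\big)$ states are necessary and sufficient for error $\varepsilon$. Appendix C gives the construction and Appendix D the lower bound.

### 4.3 The gain needs both the offset and the window

**Proposition 3 (No offset).** *Every $n$-state response satisfies*
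$$|F'(u)|\le \frac{2nF(u)}{\min(u,1-u)},\qquad 0<u<1.$$
*Consequently, if a kinked $\phi\ge0$ vanishes at one of its kinks, then $E_n(\phi)=\Omega(1/n)$.*

For comparison, Appendix E records two elementary limits on stationary fitting.

**Proposition 4 (Stationary baseline).** *Fix $k$, let $n$ be large, and let $0\le\beta\le n^k$.*

*(a) For each kinked $\phi\ge0$, $E_n^{\rm st}(\phi+\beta)\ge c(\phi,k)/(n\log n)$.*

*(b) For $\alpha\in\{1,2\}$, there is a nondecreasing $\phi_n\ge0$ with $2$-Lipschitz $\phi_n^{(\alpha-1)}$ such that $E_n^{\rm st}(\phi_n+\beta)\ge c(k)(\sqrt n\log n)^{-\alpha}$.*

**Table 1.** Error bounds with logarithms omitted. The first three rows are worst-case bounds over the class, with $L$ fixed.

| Activation | Offset | Stationary error, at least | Finite-window error, at most |
|---|---|---|---|
| Lipschitz | $2L$ | $n^{-1/2}$ | $n^{-3/4}$ |
| Lipschitz | order $\sqrt n$ | $n^{-1/2}$ | $n^{-5/6}$ |
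| Lipschitz derivative | any fixed $\beta>0$ | $n^{-1}$ | $n^{-5/3}$ |
| Kinked | any fixed $\beta>0$ | $n^{-1}$ | $n^{-3/2}$ (optimal) |

## 5 Discussion

These are expressivity results. The constructions use fast transitions, precisely tuned rates, and a prescribed window. We do not claim that they reduce synaptic operations or the variance of a single count.

We also do not determine the optimal exponent for the whole Lipschitz class. Theorems 1 and 2 place it between $3/4$ and $3/2$ at offset $2L$, and between $5/6$ and $3/2$ when polynomial offsets are allowed.

## 6 Conclusion

Fitting the expected window count, with an offset that the next layer removes, can save a polynomial factor in states over stationary fitting. For ReLU and clipped ReLU with an interior kink and a fixed positive offset, the optimal error has order $1/(n^{3/2}\log n)$.

## Appendix A. Switches and a Counting Cycle

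Let $\mathcal F_n$ be the uniform closure of the responses with at most $n$ states. It is a cone, and $\mathcal F_n+\mathcal F_m\subset\mathcal F_{n+m}$: start in either neuron with probability $1/2$ and double the intensities.

A real function $g$ has *cost* $(n,\beta)$ if $g+\beta\in\mathcal F_n$. Costs add, and either coordinate may be increased. For the upper bounds it suffices to use $O(n)$ states and take $n$ large, since this changes only the constants.

A *positive form* of degree $d$ is a polynomial $\sum_kc_ku^k(1-u)^{d-k}$ with all $c_k\ge0$. Let $P_l$ be positive forms of degree $d$ whose sum $D$ is positive on $[0,1]$. A *switch of degree $d$* instantly sends the chain to the ordinary state $l$ with probability $P_l/D$. For example, a switch can draw $j$ with probability
$$b_{d,j}(u)=\binom dj u^j(1-u)^{d-j}$$
and then choose a destination from any law depending on $j$.

**Lemma 5.** *A switch of degree $d$, used initially or as the target of transitions, can be replaced by $d+1$ ordinary states with an arbitrarily small uniform change in the response. Also, $P/D\in\mathcal F_{d+1}$ whenever $P,D$ are positive forms of degree $d$ and $D>0$ on $[0,1]$.*

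*Proof.* By a small perturbation, assume that all coefficients $c_k$ of $D$ are positive. On $\{0,\dots,d\}$, use rate $u/c_k$ for $k\to k+1$ and rate $(1-u)/c_k$ for $k\to k-1$. The stationary probabilities are $c_ku^k(1-u)^{d-k}/D$. Convergence is uniform in $u$: in unit time, every state leads with probability bounded below to $0$ if $u\le1/2$, and to $d$ otherwise.

Speed this chain up by $\Lambda^2$ and leave it at rate $\Lambda$. From $k$, exit to $l$ with probability $c_{lk}/c_k$, where $c_{lk}$ are the coefficients of $P_l$. As $\Lambda\to\infty$, the sojourn time vanishes and the exit law tends uniformly to $(P_l/D)_l$. The expected number of visits in the window is bounded, so the responses converge uniformly.

For the second claim, omit the exits and give state $k$ the $k$th coefficient of $P$, divided by $c_k$, as its intensity. ∎

In particular, $\sum_jc_jb_{d,j}$ has cost $(d+1,\max_j|c_j|)$ for real $c_j$.

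*Proof of Theorem 1(a).* Take $L=1$ and extend $\phi$ by constants outside $[0,1]$. Put $R=n^{3/2}/(8\sqrt{\log n})$.

For $0\le j\le n$, let $G_j(k)=\phi(k/R-1)$ on the $n+1$ consecutive integers nearest $R(1+j/n)$. Extend $G_j$ by reflection to a $2n$-periodic sequence. Its increments have modulus at most $1/R$, so
$$\pi_j(k)=\frac{1+R\,(G_j(k+1)-G_j(k))}{2n}$$
is a probability distribution on $\mathbb Z_{2n}$.

An initial switch draws $j\sim\operatorname{Bin}(n,u)$ and enters the cycle $\mathbb Z_{2n}$ at $-k$ with probability $\pi_j(k)$. The cycle advances at rate $R(1+u)$. Only state $0$ spikes, with intensity $2n(1+u)$.

The number $N$ of steps is Poisson with mean $R(1+u)$. The expected count is $2n/R$ times the expected number of departures from $0$. Given $j$, it therefore equals
$$\frac{2n}R\,\mathbb E\sum_{k=0}^{N-1}\pi_j(k)=1+u+\mathbb EG_j(N)-G_j(0).$$
Add the function $1-u+\sum_jb_{n,j}(u)G_j(0)\in\mathcal F_{n+2}$. The total is $2+\mathbb EG_j(N)$, now averaged over $j$ as well.

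By Hoeffding's inequality and the Poisson tail bound, both $j/n$ and $N/R-1$ are within $\sqrt{\log n/n}$ of $u$, except with probability $O(n^{-2})$. On this event $G_j(N)=\phi(N/R-1)$. Since $|G_j(N)-\phi(u)|\le1$ always, the error is at most
$$\mathbb E|N/R-1-u|+O(n^{-2})\le\sqrt{2/R}+O(n^{-2}).\qquad∎$$

## Appendix B. Poles from a Finite Window

Call $y(u)$ a *coin of degree $d$* if $(1+y)/2$ and $(1-y)/2$ are the probabilities of a switch of degree $d$.

**Lemma 6.** *There are absolute constants $a,C,s_0>0$, with $aC\le1/10$, for which the following holds. Let $s\ge s_0$ be an integer, and let*
$$1\le A\le\log^2s,\qquad 1\le B\le a\log s,\qquad \kappa=\frac A{Bs}.$$
*Let $y$ be a coin of degree $d$. For $1\le k\le K$, let $\zeta_k=\xi_k-i\kappa$ with $\xi_k\in[-2,2]$. Let $c_{kj}\in\mathbb C$ satisfy $\sum_k|c_{kj}|\le W$ for every $j$. Then*
$$\operatorname{Re}\sum_{j=0}^db_{d,j}(u)\sum_{k=1}^K\frac{c_{kj}\,\kappa}{y(u)-\zeta_k} \tag{2}$$
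*is uniformly within $CWe^{-A}$ of a function of cost $\big(C(d+Ks^2),\,Ws^2e^{CB}\big)$.*

*Proof.* Put
$$m=s^2,\qquad N=Bm,\qquad R=Nm,\qquad \varrho=e^{-(2\pi A+C_0B)/N},$$
where $C_0$ is a large absolute constant chosen below.

**The delay.** Use a line of $m+s$ states, each left at rate $R$. In one *turn*, the coin chooses an entry point so that the chain takes $m+s$ steps with probability $(1+y)/2$, and $m-s$ steps otherwise. Initially and after each turn, another turn begins with probability $\varrho$.

The number of turns thus equals $J\ge0$ with probability $(1-\varrho)\varrho^J$. Write $\tau_J$ for the duration of $J$ turns and $\tau$ for the total delay. The delay is shared by all $K$ poles.

**Tuning to one pole.** Fix $\zeta=\zeta_k$. For complex $\vartheta$ with $|\vartheta-2\pi|\le1$, set $\mu=R(e^{-i\vartheta/m}-1)$. One step has Laplace transform $R/(R+\mu)=e^{i\vartheta/m}$, so
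$$h(y):=\mathbb Ee^{-\mu\tau_1}=e^{i\vartheta}\big(\cos(\vartheta/s)+iy\sin(\vartheta/s)\big).$$
We choose $\vartheta$ so that $\varrho h(\zeta)=1$. At $y=\zeta$, the logarithm of the bracket is $i\zeta\vartheta/s+O(1/m)$. Rouché's theorem gives a solution
$$\vartheta=\frac{2\pi+i\log\varrho}{1+\zeta/s}+O(1/m)=2\pi-\frac{2\pi\zeta}s+i\log\varrho+O(1/m).$$
Since $\kappa/s=A/N$ and $\mu=-iN\vartheta+O(B)$, we obtain
$$\operatorname{Re}\mu=-(C_0+O(1))B,\qquad \operatorname{Im}\mu=-(2\pi+o(1))N. \tag{3}$$
For large $s$, the $O(1)$ is bounded independently of $C_0$. As $h$ is affine in $y$,
$$\varrho h(y)=1+i\chi\,(y-\zeta),\qquad \chi=\frac{\sin(\vartheta/s)}{\cos(\vartheta/s)+i\zeta\sin(\vartheta/s)}=\frac{2\pi}s+O(1/m).$$
For $y\in[-1,1]$, taking logarithms gives
$$N\log|\varrho h(y)|=-2\pi A+O(B|y-\zeta|). \tag{4}$$

**The reference cycle.** Take a cycle $\mathbb Z_m$ that advances at rate $R'$ and falls into an absorbing state at rate $\ell$. Let $g(l)=e^{-2\pi il/m}$ on the cycle and $g=0$ at the absorbing state. Then $g$ is an eigenfunction with eigenvalue $R'(e^{-2\pi i/m}-1)-\ell$.

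Choose $R'$ to match $\operatorname{Im}\mu$. Then
$$R'(1-\cos(2\pi/m))=|\operatorname{Im}\mu|\tan(\pi/m)\le21B.$$
By (3), we can fix $C_0$ so that some $\ell\ge0$ makes the eigenvalue exactly $\mu$.

Suppose the cycle is entered at time $\tau$, at an independent position with $\mathbb Eg=c$. The expected integral of $\mu g$ over the rest of the window is $cH(y)$, where
$$H(y)=\mathbb E\big[(e^{\mu(1-\tau)}-1)\mathbf 1_{\{\tau\le1\}}\big].$$
Every $|c|\le1/2$ is available, using the entry law $m^{-1}\big(1+2\operatorname{Re}(ce^{2\pi il/m})\big)$.

**Evaluating the response.** Put $N_-=\lfloor N(1-2/s)\rfloor$ and split the expectation according to $J$.

- If $J<N_-$, there are at most $R(1-1/s)$ steps, so $\mathbb P(\tau_J>1)\le e^{-N/2}$. Also $\mathbb Ee^{2|\operatorname{Re}\mu|\tau_J}\le e^{CB}$. By Cauchy–Schwarz, deleting the indicator costs at most $e^{CB-N/4}$.
- If $J\ge N(1+3/s)$, there are at least $R(1+1/s)$ steps, so $\mathbb P(\tau_J\le1)\le e^{-N/3}$.
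- Each of the remaining $O(N/s)$ values contributes at most $2(1-\varrho)\varrho^{N_-}$ in modulus.

Set $Z=ie^\mu(1-\varrho)/(\chi\kappa)$. Since $1-\varrho\ge A/N$ and $|\chi|\kappa\le7A/N$, we have $|Z|\ge e^{-CB}$. Summing $(1-\varrho)\varrho^J(e^\mu h^J-1)$ over $J<N_-$ gives
$$
\frac{H(y)}Z=-\frac{1-\varrho^{N_-}}Z+\frac{\kappa\,\big(1-(\varrho h(y))^{N_-}\big)}{y-\zeta}+O\Big(\frac As e^{-6A+CB}+e^{CB-N/4}\Big).
$$
By (4), the quantity $\kappa|\varrho h(y)|^{N_-}/|y-\zeta|$ is $O(e^{-6A})$ when $|y-\zeta|\le1/B$. Otherwise it is at most $(A/s)e^{-6A+CB}$. The constants do not depend on $a\le1$, so we may decrease $a$ until $e^{CB}\le s^{1/10}$. Hence
$$\frac{H(y)}Z=\omega+\frac\kappa{y-\zeta}+O(e^{-A}), \tag{5}$$
where $\omega$ is independent of $y$ and $|\omega|\le e^{CB}$.

**Assembly.** Build one reference cycle for each $k$. After the delay, a switch draws $j\sim\operatorname{Bin}(d,u)$. It enters cycle $k$ with probability $|c_{kj}|/W$ and with $\mathbb Eg=c_{kj}/(2|c_{kj}|)$. The remaining probability goes to the absorbing state.

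Give cycle $k$ the signed intensity $\operatorname{Re}(2W\mu_kg/Z_k)$, and all other states intensity zero. Adding $Wme^{CB}$ everywhere makes the intensities nonnegative. By (5), the signed response is (2), plus $\sum_jb_{d,j}\operatorname{Re}\sum_kc_{kj}\omega_k$, plus $O(We^{-A})$. The polynomial term can be cancelled at cost $(d+1,We^{CB})$. ∎

## Appendix C. Approximation by Poles

*Proof of Theorem 1(b).* Take $L=1$. The Bernstein polynomial $\mathcal B_n\phi=\sum_j\phi(j/n)b_{n,j}$ lies in $\mathcal F_{n+1}$. Its residual $r=\phi-\mathcal B_n\phi$ satisfies the standard bounds
$$\|r\|_\infty\le n^{-\alpha/2},\qquad \|r^{(\alpha)}\|_\infty\le2.$$
Since $r(0)=r(1)=0$, odd reflection extends $r$ to $\mathbb R$ with the same bounds. When $\alpha=2$, Landau's inequality also gives $\|r'\|_\infty=O(n^{-1/2})$.

**Local coordinates.** Put $\nu=\sqrt{n/(600\log n)}$. For $\theta\in\{0,\pi/2\}$, define the coin
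$$y_\theta(u)=\sum_j\sin(\nu j/n+\theta)\,b_{n,j}(u)=\operatorname{Im}\big[e^{i\theta}(1-u+ue^{i\nu/n})^n\big].$$
Since $\nu^2/n\to0$, uniformly on $[-1,2]$ and for large $n$,
$$|y_\theta|\le3/2,\qquad y_\theta'=\nu\big(\cos(\nu u+\theta)+o(1)\big),\qquad |y_\theta''|\le2\nu^2.$$
For each $j$, one of the two choices, $\theta_j$, gives $|y_{\theta_j}'|\ge\nu/2$ throughout $I_j=\{|u-j/n|\le1/(10\nu)\}$.

Multiply $r$ by a fixed smooth cutoff with values in $[0,1]$, rescaled to be supported in $I_j$ and equal to $1$ on its middle half. Express the product in the coordinate $y_{\theta_j}$ and extend it by zero. The resulting function $r_j$ is supported in $[-3/2,3/2]$. By the chain rule,
$$\|r_j\|_\infty\le n^{-\alpha/2},\qquad\|r_j^{(\alpha)}\|_\infty\le C\nu^{-\alpha}.$$
We have $r_j(y_{\theta_j}(u))=r(u)$ whenever $|u-j/n|\le1/(20\nu)$. Hoeffding's inequality therefore gives
$$\sum_jb_{n,j}(u)\,r_j(y_{\theta_j}(u))=r(u)+O(n^{-3}). \tag{6}$$

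**Expansion into poles.** Take $s=\lceil n^{1/3}\rceil$, $A=3\log n$, $B=1$, and $\kappa=A/s$. Let $r_j^*$ be the convolution of $r_j$ with a centered Gaussian of standard deviation $\kappa$. Then $\|r_j^*-r_j\|_\infty\le C(\kappa/\nu)^\alpha$.

The function $r_j^*$ is entire. On horizontal lines within $2\kappa$ of the real axis, its supremum and $L^1$ norm are $O(n^{-\alpha/2})$, and it has Gaussian decay outside $[-3/2,3/2]$. For real $y$, Cauchy's formula and conjugation symmetry give
$$r_j^*(y)=\operatorname{Re}\frac i\pi\int_{\mathbb R}\frac{r_j^*(\xi-i\kappa)}{y-\xi+i\kappa}\,d\xi.$$

For an integrand that is analytic and uniformly decaying in a strip of half-width $t$, with horizontal $L^1$ norms at most $M$, the trapezoidal rule of step $\Delta$ has error at most $2M/(e^{2\pi t/\Delta}-1)$ (Trefethen and Weideman, 2014, Theorem 5.1). With $t=\kappa/2$ and $\Delta=\kappa/\log n$, the error here is $O(n^{-2})$. Discarding nodes outside $[-2,2]$ costs $O(e^{-c/\kappa^2})$.

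There remain $K=O(s)$ poles $\zeta_k=k\Delta-i\kappa$, common to all $j$, with coefficients
$$c_{kj}=\frac{i\Delta}{\pi\kappa}r_j^*(\zeta_k),\qquad\sum_k|c_{kj}|\le W:=Cn^{-\alpha/2}/\kappa.$$
Apply Lemma 6 once for each $\theta$, setting $c_{kj}=0$ when $\theta_j\ne\theta$. This takes $O(n+s^3)=O(n)$ states and offset $O(Ws^2)=O(n^{1-\alpha/2}/\log n)$. By (6), it approximates $r$ with error $O((\kappa/\nu)^\alpha+n^{-2})$, as required. ∎

*Proof of the upper bound in Theorem 2.* For a kink at $u_0$, put
$$X=\frac u{u_0},\qquad Y=\frac{1-u}{1-u_0},\qquad x=\frac{X-Y}{X+Y},\qquad\Lambda_\delta=\frac{\delta^2}{\delta^2+x^2}.$$
For fixed $\delta_0\in(0,1)$, define
$$\Psi=\int_0^{\delta_0}\Lambda_\delta\,d\delta=\delta_0-\frac\pi2|x|+x\arctan(x/\delta_0).$$
Choose $\varepsilon\asymp n^{-3/2}/\log n$ with $\delta_0/\varepsilon$ a power of two. We claim that each of $\pm\Psi$ is within $O(\varepsilon)$ of a function of cost $(O(n),\,2\delta_0+o(1))$.

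The claim suffices. We have $0\le\Psi\le\delta_0$, and the derivative of $\Psi$ has a nonzero jump at $u_0$ that is independent of $\delta_0$. Subtracting a multiple of $\Psi$ for each kink of $\phi$ leaves a function $\phi_0$ with Lipschitz derivative. Fix $\delta_0$ so small that $\phi_0\ge-\beta/2$ and the kink terms need total offset at most $\beta/4$. Theorem 1(b) approximates $\phi_0+\beta/2$ with the remaining offset $\beta/4$ and error $o(\varepsilon)$.

**Quadrature.** Discard the integral over $[0,\varepsilon]$. On the block $[2^j\varepsilon,2^{j+1}\varepsilon]$, use Gauss–Legendre quadrature with $j+1$ nodes. Its weights are positive and sum to $2^j\varepsilon$.

For real $x$, the integrand is analytic and bounded by $1$ on $|\arg\delta|\le\pi/4$. This sector contains the block's Bernstein ellipse of parameter $2$. The quadrature error is therefore $O(2^j\varepsilon\,4^{-j})$ (Trefethen, 2013, Theorem 19.3). These errors sum to $O(\varepsilon)$. It remains to realize $O(\log^2n)$ terms $\pm w\Lambda_\delta$, each with $0<w\le\delta$.

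**Nodes with $\delta\ge n^{-19/20}$.** Write
$$\Lambda_\delta=\frac{\delta^2(X+Y)^2}{(X-Y)^2+\delta^2(X+Y)^2}.$$
Put $d=\lceil\pi/\delta\rceil$. Let $M_k=\sin(\pi k/d)$ for $0<k<d$, and $M_k=0$ otherwise. Multiply numerator and denominator by $\sum_kM_kX^{k-1}Y^{d-1-k}$. For every $k$,
$$M_{k-1}-2M_k+M_{k+1}\ge-\delta^2M_k\ge-\tfrac12\delta^2(M_{k-1}+2M_k+M_{k+1}).$$
Thus each coefficient of the new denominator is at least half the corresponding nonnegative coefficient of the new numerator. By Lemma 5, both $\Lambda_\delta$ and $2-\Lambda_\delta$ lie in $\mathcal F_{d+1}$. Together these nodes cost $o(n)$ states and offset at most $2\delta_0$, with no error.

**Nodes with $\delta<n^{-19/20}$.** For a node in block $j$, set
$$B=\frac a4\log n,\qquad s=\Big\lceil\Big(\frac{2j+2}{B\delta}\Big)^{1/3}\Big\rceil,\qquad d=s^2,\qquad\kappa=d\delta,\qquad A=Bs^3\delta.$$
Since $j=O(\log n)$, for large $n$ we have $n^{3/10}\le s\le C\delta^{-1/3}$ and $2j+2\le A\le4j+4$. Lemma 6 applies to the coin $y=(X^d-Y^d)/(X^d+Y^d)$, with the single pole $-i\kappa$ and constant coefficient $\pm iw$. It produces $\pm w\kappa^2/(\kappa^2+y^2)$ with error $O(we^{-2j})$.

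These errors sum to $O(\varepsilon)$. Each offset is at most $ws^{21/10}=O(\delta^{3/10})$, so the offsets sum to $o(1)$. Since $B\varepsilon\asymp n^{-3/2}$, the number of states is at most
$$Cn\sum_{j\ge0}(j+1)\big((j+1)2^{-j}\big)^{2/3}=O(n).$$

Finally, if $x=\tanh t$, then $y=\tanh(dt)$. The inequality $0\le\coth^2v-v^{-2}\le1$ gives
$$\Big|\frac{\kappa^2}{\kappa^2+y^2}-\Lambda_\delta\Big|\le\delta^2\Big|\frac{d^2}{y^2}-\frac1{x^2}\Big|\le\delta^2d^2,$$
and the resulting bound extends to $x=0,\pm1$ by continuity. After weighting, each node contributes $O(\delta^{5/3})=O(n^{-19/12})$. The sum is $o(\varepsilon)$, which proves the claim. ∎

## Appendix D. Lower Bounds

Fix $u_0\in(0,1)$ and put
$$\eta=\min(u_0,1-u_0),\qquad\rho=\frac{\eta}{50\,n^{3/2}}.$$
A nonnegative affine function $q$ on $[0,1]$ satisfies $|q'|\le q(u)/\min(u,1-u)$. For a set $S$ of states, let $Q_S$ be the principal submatrix of $Q$, and let $D_S(z,u)=\det(zI-Q_S(u))$, with $D_\varnothing=1$. This determinant is nonzero for $u\in[0,1]$ and $\operatorname{Re}z>0$.

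**Lemma 7.** *For $\operatorname{Re}z>0$ and complex $|v|\le\rho$,*
$$\Big|\frac{D_S(z,u_0+v)}{D_S(z,u_0)}-1\Big|\le\frac12.$$

*Proof.* First consider any real generator, and fix $i\in S$. Let $h_k$ be the expectation of $e^{-z\tau_i}$ from state $k$, on the event that the chain hits $i$, at time $\tau_i$, before leaving $S$. Thus $h_i=1$, $h_k=0$ outside $S$, and $|h_k|<1$ for $k\ne i$. First-step analysis and the Schur complement give
$$zh_k=\sum_{l\ne k}q_{kl}(h_l-h_k)\quad(k\in S\setminus\{i\}),\qquad \frac{D_S}{D_{S\setminus\{i\}}}=z+\sum_{k\ne i}q_{ik}(1-h_k). \tag{7}$$
We claim that
$$\sum_{k\ne i}q_{ik}|1-h_k|\le3\sqrt n\,\big|D_S/D_{S\setminus\{i\}}\big|. \tag{8}$$
This is immediate for real $z$. By conjugation, assume $\operatorname{Im}z>0$.

Let $H(\theta)=\max_w\operatorname{Re}(e^{-i\theta}w)$, where $w$ ranges over $0$ and the $h_k$. Each point is a maximizer on at most one arc of the circle. The point $1$ is a maximizer on $[0,\theta_0]\cup[\theta_1,2\pi]$, where $\theta_0\le\pi/2$ and $\theta_1\ge3\pi/2$.

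On the arc of any other point, (7) gives $\operatorname{Re}(e^{-i\theta}zw)\le0$. This says $(\operatorname{Re}z)H\le(\operatorname{Im}z)H'$, so $H'\ge0$. Also $H'=-\sin\theta\ge0$ on $[\theta_1,2\pi]$. Hence $H$ is nondecreasing on $[\theta_0,2\pi]$, where it consists of at most $n+1$ sinusoidal pieces.

If $\theta_0<\pi/2$, then $H$ is positive on this interval. A positive nondecreasing piece on $[\theta-\Delta,\theta]$ has $\Delta<\pi/2$ and
$$H(\theta-\Delta)\le H(\theta)\cos\Delta\le H(\theta)e^{-\Delta^2/2}.$$
Multiplying over the pieces and applying Cauchy–Schwarz yields
$$\cos\theta_0\le\exp\Big(-\frac{(3\pi/2)^2}{2(n+1)}\Big).$$
Thus $\theta_0\ge n^{-1/2}$, which also holds when $\theta_0=\pi/2$.

Because $1$ is a maximizer at both $0$ and $\theta_0$, every $1-h_k$ with $k\ne i$ has argument in $[\theta_0-\pi/2,\pi/2]$. So does $z$. Projecting the last sum in (7) onto the bisector of this sector proves (8), since $\sin(\theta_0/2)\ge1/(3\sqrt n)$.

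Now give row $i$ its own input $u_0+v_i$. The determinant is affine in each $v_i$. In (7), neither $h_k$ nor $D_{S\setminus\{i\}}$ depends on row $i$. Hence, when all $v_l$ are real with $|v_l|\le\eta/2$, (8) gives
$$|\partial_{v_i}D_S|\le\Lambda|D_S|,\qquad\Lambda=6\sqrt n/\eta.$$
Moving $k$ coordinates from $0$ to $\pm1/\Lambda$ therefore multiplies $|D_S|$ by at most $e^k$. A signed average over these $2^k$ points bounds the coefficient of the corresponding monomial by $(e\Lambda)^k|D_S(z,u_0)|$. Setting every $v_i=v$, the relative change is at most $(1+e\Lambda\rho)^n-1\le1/2$. ∎

**Lemma 8.** *Every $n$-state response is entire and satisfies $|F(u_0+v)|\le Cn^2F(u_0)$ for complex $|v|\le\rho$, with $C$ absolute.*

*Proof.* Formula (1) is entire in $u$. Let $V$ be the state set. The cofactor expansion over self-avoiding paths $\gamma=(\gamma_0,\dots,\gamma_k)$ reads
$$p\,(zI-Q)^{-1}f=\sum_\gamma w_\gamma G_\gamma,\qquad w_\gamma=p_{\gamma_0}f_{\gamma_k}\prod_{l<k}q_{\gamma_l\gamma_{l+1}},\qquad G_\gamma=\frac{D_{V\setminus\gamma}}{D_V}.$$
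Thus $F=\sum_\gamma w_\gamma U_\gamma$, where $U_\gamma$ is the integral over $[0,1]$ of the inverse Laplace transform of $G_\gamma$.

For $u=u_0+v$, we have $|w_\gamma(u)|\le(1+\rho/\eta)^nw_\gamma(u_0)\le2w_\gamma(u_0)$. It suffices to prove $|U_\gamma(u)|\le Cn^2U_\gamma(u_0)$.

**An upper bound at $u$.** Put $S_l=V\setminus\{\gamma_0,\dots,\gamma_{l-1}\}$. At $u_0$, the factor $D_{S_{l+1}}/D_{S_l}$ of $G_\gamma$ is the Laplace transform of the return probability
$$g_l(t)=\big(e^{tQ_{S_l}}\big)_{\gamma_l\gamma_l}\ge0.$$
By Lemma 7, $G_\gamma(\cdot,u)$ has no poles in the right half-plane, and $|G_\gamma(\sigma+i\omega,u)|\le3G_\gamma(\sigma,u_0)$. For $\sigma\ge1$, Laplace inversion gives
$$U_\gamma(u)=\frac{e^\sigma}{2\pi}\int_{\mathbb R}\frac{e^{i\omega}}{\sigma+i\omega}\,G_\gamma(\sigma+i\omega,u)\,d\omega.$$
The fraction in the integrand has a primitive bounded by an absolute constant. The real and imaginary parts of $G_\gamma$ are rational in $\omega$, have degree at most $2n$, and vanish at infinity. Unless constant, each takes any value at most $2n$ times, so its total variation is $O(nG_\gamma(\sigma,u_0))$. Integration by parts gives
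$$|U_\gamma(u)|\le Cn\,e^\sigma G_\gamma(\sigma,u_0). \tag{9}$$

**A lower bound at $u_0$.** Let $T_l$ be independent with densities proportional to $e^{-\sigma t}g_l(t)$, and let $\Sigma=\sum_lT_l$. Then
$$U_\gamma(u_0)=G_\gamma(\sigma,u_0)\,\mathbb E[e^{\sigma\Sigma};\ \Sigma\le1]. \tag{10}$$
The expected discounted occupation of a state is largest when the chain starts there. The Markov property at time $t$ therefore gives $\mathbb P(T_l>t)\le e^{-\sigma t}$.

If $\mathbb P(\Sigma\le1)\ge1/2$ at $\sigma=1$, then (9) and (10) finish the proof. Otherwise, since $\mathbb E\Sigma\le n/\sigma$, continuity gives a $\sigma>1$ with $\mathbb P(\Sigma\le1)=1/2$.

Replace the $T_l$ one at a time by independent copies $T_l'$. With probability $1/4$, the sum starts at most $1$ and ends above $1$. Just before replacement $l$, the current sum $\Sigma_l$ has the law of $\Sigma$ and is independent of $T_l'$. A crossing at this replacement requires $\Sigma_l\le1$ and $T_l'>1-\Sigma_l$. Hence
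$$\tfrac14\le n\,\mathbb E[e^{-\sigma(1-\Sigma)};\ \Sigma\le1].$$
By (10), $e^\sigma G_\gamma(\sigma,u_0)\le4nU_\gamma(u_0)$. Substituting in (9) completes the proof. ∎

*Proof of the lower bound in Theorem 2.* Let $u_0$ be a kink, let $\beta\le n^k$, and suppose $\|F-\phi-\beta\|_\infty\le\varepsilon\le1$. By Lemma 8, $|F|\le n^{O(1)}$ on the disc of radius $\rho$ about $u_0$. Cauchy's estimates then give a Taylor polynomial of degree $d=O(\log n)$ that is within $n^{-3}$ of $F$ on the disc of radius $\rho/2$.

For small real $v$, $\phi(u_0+v)$ equals an affine function plus $\lambda|v|+O(v^2)$, with $\lambda\ne0$. Every polynomial of degree at most $d$, for $d\ge1$, has uniform error at least $c/d$ against $|v|$ on $[-1,1]$ (Bernstein, 1914). Rescaling gives
$$\varepsilon+n^{-3}+O(\rho^2)\ge c|\lambda|\rho/\log n. \tag{11}$$
Since $\rho\asymp n^{-3/2}$, the bound follows. ∎

*Proof of Proposition 3.* Fix $u$ and let $\eta=\min(u,1-u)$. Let $U_i(t)$ be the expected count by time $t$ from state $i$, and put $p(t)=pe^{tQ}$. Differentiating $\dot U=f+QU$ in $u$ gives
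$$F'=\sum_i\int_0^1p_i(1-t)\Big[f_i'+\sum_{k\ne i}q_{ik}'\big(U_k(t)-U_i(t)\big)\Big]dt.$$
Let $W_{ki}(t)$ be the expected count from $k$ before time $\min(t,\tau_i)$, where $\tau_i$ is the hitting time of $i$. Then $U_k-U_i=W_{ki}-Z_{ki}$, where
$$Z_{ki}(t)=U_i(t)-\mathbb E_kU_i((t-\tau_i)_+)\ge0.$$
Since $\dot U_i\ge0$, we have $\sum_{k\ne i}q_{ik}Z_{ki}\le f_i+\sum_{k\ne i}q_{ik}W_{ki}$. The bracket therefore has modulus at most
$$\frac2\eta\Big(f_i+\sum_{k\ne i}q_{ik}W_{ki}(t)\Big).$$
Integrating the expression in parentheses against $p_i(1-t)$ gives the expected number of spikes emitted in $i$ or during excursions from $i$. This is at most $F$. Summing over $i$ proves the derivative bound.

Now suppose $\phi$ vanishes at the kink $u_0$ and $\|F-\phi\|_\infty\le\varepsilon$. Grönwall's inequality gives $F(u_0\pm1/n)\le C\varepsilon$. On at least one side, $\phi(u_0\pm1/n)\ge c/n$. Hence $\varepsilon=\Omega(1/n)$. ∎

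## Appendix E. Stationary Baseline

*Proof of Proposition 4.* As in Leighton and Rivest (1986), the Markov chain tree theorem writes a stationary flux as $F=P/D$, with $P,D$ positive forms of degree $n$. We may assume that $P\not\equiv0$ and that the error is at most $1$.

(a) For complex $|v|\le c/n$, every monomial changes from $u_0$ to $u_0+v$ by a factor within $1/2$ of $1$. Hence $F$ is analytic on this disc and $|F(u_0+v)|\le3F(u_0)$. The argument for (11) applies with $\rho=c/n$.

(b) Put $\xi=\log(u/(1-u))$ and divide $P,D$ by $(1-u)^n$. Their logarithms are convex in $\xi$, with slopes in $[0,n]$. By the pigeonhole principle, some interval $[\xi_0-n^{-1/2},\xi_0+n^{-1/2}]\subset[-1,1]$ has both slopes increasing by only $O(\sqrt n)$ across it.

Regard the terms of $D(\xi_0)$, normalized, as a probability distribution on exponents. Then
$$D(\xi_0+v)=D(\xi_0)\,e^{mv}\,\mathbb Ee^{vS},$$
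where $m$ is real, $\mathbb ES=0$, and $\mathbb Ee^{|S|/\sqrt n}\le C$. By convexity, $|\mathbb Ee^{vS}-1|\le1/2$ for complex $|v|\le c/\sqrt n$. The same holds for $P$, so
$$|F(\xi_0+v)|\le9F(\xi_0+\operatorname{Re}v)\le n^{O(1)}.$$
Returning to $u$ and truncating the Taylor series, $F$ is within $n^{-3}$ of a polynomial $\Pi$ of degree $O(\log n)$ on an interval of length $c/\sqrt n$.

Take $\phi_n(u)=1+u+M^{-\alpha}\sin Mu$ with $M=C_1\sqrt n\log n$. If the error were at most $M^{-\alpha}/2$, then $\Pi-1-u-\beta$ would change sign at least $cC_1\log n-2$ times on that interval. For large $C_1=C_1(k)$, this exceeds its degree, a contradiction. ∎
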